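# The Resolution Limit of Gaussian Marginals: Sharp Gaps and Lifted Flow Dynamics for Simulation-Free Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Simulation-free inference for latent Stochastic Differential Equations (SDEs) uses posterior processes with Gaussian one-time marginals and recovers their temporal structure through a marginal-preserving field, the gauge. For linear systems an affine gauge is enough. For nonlinear systems in high dimension, it has remained open how much a state-dependent gauge gains and whether any gauge suffices. We answer both questions for the two-dimensional stochastic Navier–Stokes equations with $d$ Fourier modes. The best Gaussian process misses the true posterior by order $\sqrt d$ nats. The best process with Gaussian one-time marginals, over all gauges, misses it by order $\sqrt{\log d}$. We determine both constants exactly. In either family, refining the resolution drives the posterior variance to zero and makes the learned dynamics linear, however many trials are observed. We then introduce lifted Gaussian flow dynamics, which read the state off logarithmically many Gaussian fields that share one gauge. They are simulation-free, and their gap is bounded uniformly in $d$. Attached to the posterior of a coarse model with wavenumbers up to $n$, they have gap $O(1/n)$ at every finer resolution.

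## 1 Introduction

Variational inference for a latent SDE replaces the posterior over trajectories by a tractable process. The classical choice is a Gaussian process (Archambeau et al., 2007). Simulation-free methods ask only for Gaussian one-time marginals, which lets them estimate the objective without a solver (Course and Nair, 2023; Bartosh et al., 2025). Many processes have the same marginals, and the choice among them is called the *gauge*. Smith et al. (2026) compute the gauge from the prior drift, and Bartosh and Naesseth (2026) learn it. With an affine gauge, both close the gap to the true posterior in the linear-Gaussian setting.

Avoiding simulation matters most for large, stiff, nonlinear systems such as discretized fluids, where these guarantees do not apply. Bartosh and Naesseth (2026) construct state-dependent gauges but leave open whether they are worth learning, and they defer non-Gaussian marginals. The available evidence favors affine gauges: they report that the higher-order corrections of Smith et al. (2026) bring no notable improvement. Deciding the matter requires lower bounds that hold over every mean, covariance and gauge as the dimension grows.

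We prove such bounds, with matching constructions, for the stochastic Navier–Stokes equations. With $d$ modes, the optimal gap grows like $\sqrt d$ for Gaussian processes and like $\sqrt{\log d}$ for Gaussian marginals (Theorem 1). A state-dependent gauge thus extends the usable resolution exponentially. For weak advection it can be asymptotically exact while the gap of every Gaussian process diverges. At fixed advection strength, however, every gauge eventually fails, and the learned model degenerates (Corollary 2). This limit belongs to Gaussian marginals rather than to simulation-free inference. We remove it with *lifted Gaussian flow dynamics*, whose gap does not grow with the resolution (Theorem 4). Earlier work, including the ideas we borrow from stochastic analysis, is reviewed in Section 5.

## 2 Background

### 2.1 Latent SDEs and the Gap

**Prior and Posterior Processes.** On $[0,T]$, we write a prior process with law $\mathbb P$ and a posterior process with law $\mathbb Q$ as

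$$\text{prior:}\quad dZ_t=h(Z_t)\,dt+g\,dW_t,\tag{1}$$

$$\text{posterior:}\quad dZ_t=(h(Z_t)-g\,r_t)\,dt+g\,dW_t,\tag{2}$$

where $g$ is constant and invertible and the *residual* $r$ is adapted. Let $\ell(Z)$ be the likelihood of the observations $X$, let $p(X)=\mathbb E_{\mathbb P}\ell$, and let $\mathbb Q^\dagger=\ell\,\mathbb P/p(X)$ be the true posterior. The negative Evidence Lower Bound (ELBO) is

$$\mathcal L=D_{\rm KL}(\mathbb Q_0\|\mathbb P_0)+\frac12\int_0^T\mathbb E|r_t|^2\,dt-\mathbb E\log\ell.\tag{3}$$

We use Girsanov's theorem in its finite-entropy form (Föllmer, 1985; Léonard, 2012). Every $\mathbb Q$ with $D_{\rm KL}(\mathbb Q\|\mathbb P)<\infty$ has the form (2) in its own filtration, and the first two terms of (3) then sum to $D_{\rm KL}(\mathbb Q\|\mathbb P)$. If (2) holds in a larger filtration, they give an upper bound. The *gap* $D_{\rm KL}(\mathbb Q\|\mathbb Q^\dagger)$ is therefore at most the *slack* $\mathcal L+\log p(X)$, with equality in the first case.

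**Gauges.** A field $v$ is *$q$-divergence-free* if $\nabla\cdot(qv)=0$. Adding it to the drift of a process with marginals $q$ leaves $q$ a solution of the Fokker–Planck equation. Below, $q$ is Gaussian, the noise is additive, and the drift is polynomial in the state with coefficients continuous in time. The superposition principle (Trevisan, 2016) and pathwise uniqueness then imply that the modified SDE has a global solution with marginals $q$, also for degenerate noise.

### 2.2 The Stochastic Navier–Stokes Equations

**Prior Process.** The state is the vorticity on the two-dimensional torus, with Fourier modes in $\mathcal K=\{k\in\mathbb Z^2:0<|k|\le K\}$ and $z_{-k}=\bar z_k$. The latent dimension is $d=|\mathcal K|\sim\pi K^2$. We write $|z|^2=\sum_k|z_k|^2$ and $\|z\|_a^2=\sum_k|k|^{2a}|z_k|^2$. Matrix entries refer to the Fourier basis, and $\Pi_n$ projects onto the modes $|k|\le n$.

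A *triad* is a pair $(p,l)$ with $p$, $l$ and $k=p+l$ in $\mathcal K$. Advection of $z$ by the velocity field of $y$ is

$$B(y,z)_k=\sum_{p+l=k}b(p,l)\,y_pz_l,\qquad b(p,l)=\frac{l\times p}{|p|^2},\qquad |b(p,l)|\le\frac{\min(|k|,|l|)}{|p|}.\tag{4}$$

The operator $B(y,\cdot)$ is skew-symmetric. The prior process is (1) with

$$h(z)=-Az+\beta B(z,z),\qquad Z_0\sim\mathcal N(0,C),\tag{5}$$

where $A$, $g$ and $C$ are diagonal with entries

$$a_k=\nu|k|^2,\qquad \sigma_k=\sigma|k|^{-s},\qquad C_k=\frac{\sigma_k^2}{2a_k}\propto|k|^{-2\alpha},\qquad \alpha=s+1.$$

We fix $\nu,\sigma>0$ and $s\ge4$. The advection strength satisfies $|\beta|\le\beta_0$ for an arbitrary constant $\beta_0$ and may depend on $K$.

**Observations.** At finitely many fixed times we observe linear functions of the modes $|k|\le n_0$ in non-degenerate Gaussian noise. We drop the normalizing constant, so that $0<\ell\le1$ and $-\log\ell$ is quadratic. Constants in $\lesssim$ and $O(\cdot)$ may depend on $\nu,\sigma,s,\beta_0,T$ and the observations, but not on $K$ or $\beta$. Since $\langle z,B(z,z)\rangle=0$, Itô's formula bounds every prior moment of $|Z_t|$ uniformly. Jensen's inequality then gives $p(X)\gtrsim1$.

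## 3 The Gap of Gaussian Marginals

**Variational Families.** Let $\mathcal Q_1$ be the set of all path laws with Gaussian one-time marginals, and $\mathcal Q_2\subset\mathcal Q_1$ the set with Gaussian two-time marginals. The family $\mathcal Q_2$ contains every Gaussian process, and hence all fixed and learned affine gauges and all simulation-based methods with affine drift. The family $\mathcal Q_1$ also contains every state-dependent gauge and the Helmholtz corrections of every order. For $\mathcal Q_2$ and $\mathcal Q_1$ respectively, define

$$G=|\beta|\sqrt d,\quad M_p=\frac{d}{4\nu|p|^2}\qquad\text{and}\qquad G=|\beta|\sqrt{\log d},\quad M_p=\frac{\pi\alpha^2\log d}{16\nu}.\tag{6}$$

Write $P_p(t)$ for the variance of mode $p$ under a posterior process.

**Theorem 1 (Resolution Limit).** *Fix $j\in\{1,2\}$.*

*(i) If $G\to\infty$, then*

$$\inf_{\mathbb Q\in\mathcal Q_j}D_{\rm KL}(\mathbb Q\|\mathbb Q^\dagger)=(1+o(1))\,\frac{T|\beta|}{2}\sum_{p\in\mathbb Z^2\setminus\{0\}}\sigma_p\sqrt{M_p}.\tag{7}$$

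*The right-hand side is asymptotic to an explicit constant times $G$. The same formula holds with $\mathbb P$ in place of $\mathbb Q^\dagger$.*

*(ii) Every sequence in $\mathcal Q_j$ that attains (7) satisfies, for each fixed mode $p$,*

$$\left(\frac1T\int_0^T\sqrt{P_p(t)}\,dt\right)^2=(1+o(1))\,\frac{\sigma_p}{2|\beta|\sqrt{M_p}}\longrightarrow0,\tag{8}$$

*whereas the true posterior variance of that mode stays bounded away from zero.*

*(iii) For all $K\ge n_0$ and $|\beta|\le\beta_0$, the infimum in (7) is $O(G^2)$ (proof in Appendix A).*

The optimal gap thus vanishes when $G\to0$ and diverges when $G\to\infty$. For $\beta=d^{-1/4}$, it tends to zero for Gaussian marginals and grows like $d^{1/4}$ for Gaussian processes. The limiting variance (8) does not involve the data, so at high resolution the reported uncertainty is determined by the discretization.

**Consequences for Learning.** The gap acts as a penalty proportional to $|\beta|$ that is charged once per trial. More trials cannot outweigh it.

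**Corollary 2 (Learned Dynamics).** *Let $\hat\beta\in[-\beta_0,\beta_0]$ minimize the negative ELBO, optimized over $\mathcal Q_j$ in each trial and averaged over any number of trials. Then $|\hat\beta|=O(d^{-1/2})$ for $j=2$ and $|\hat\beta|=O((\log d)^{-1/2})$ for $j=1$. The constants depend on the data only through a bound on their mean square (proof in Appendix A.6).*

**The Transport Gauge.** An explicit gauge attains the optimal rate in $\mathcal Q_1$. Let $\mathcal T_n$ be the set of triads with $\min(|k|,|l|)>\max(4|p|,n)$, in which a large scale advects a small one. Define

$$V(y,z)_k=\sum_{(p,l)\in\mathcal T_n,\ p+l=k}b(p,l)\left(\frac{|l|}{|k|}\right)^{\alpha}y_pz_l.\tag{9}$$

This is the twisted nonlinearity of Coe et al. (2025), restricted to $\mathcal T_n$. In whitened coordinates it is a skew-symmetric gauge generator that is linear in the state, and it costs $O(d^2)$ to evaluate. Write $c(p,l)$ for the coefficients of the remainder $D=B-V$. Outside $\mathcal T_n$ we have $c=b$. On $\mathcal T_n$, Taylor expansion gives

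$$c(p,l)=b(p,l)\left(1-\frac{|l|^\alpha}{|k|^\alpha}\right)=\alpha\sin\theta\cos\theta+O(|p|/|l|),\tag{10}$$

where $\theta$ is the angle from $l$ to $p$.

**Proposition 3 (Transport Gauge).** *Let $\lambda$ be diagonal with $\lambda_k=\lambda_{-k}\ge0$ and $\lambda_k=0$ for $|k|>n$. Let $P$ be diagonal with $P_k=\sigma_k^2/(2(a_k+\lambda_k))$. The process*

$$dZ_t=\big(-(A+\lambda)Z_t+\beta V(Z_t,Z_t)\big)dt+g\,dW_t,\qquad Z_0\sim\mathcal N(0,P),\tag{11}$$

*has marginals $\mathcal N(0,P)$. Moreover, $\Pi_nZ$ is an Ornstein–Uhlenbeck process, and $(I-\Pi_n)Z_t$ is independent of its entire path for each $t$ (proof in Appendix A.1).*

**Origin of the Rates.** A fluctuation of mode $p$ advects all small scales, and each of them responds at order one in units of its noise. An affine drift cannot reproduce this product of fluctuations. It pays $\frac12\beta^2M_pP_p$ per unit time, with $M_p\propto d$. The transport gauge reproduces the displacement of the small scales but not their straining, which would change their covariance. By (10), straining costs order $|l|^{-2}$ in mode $l$, and these costs sum to $\log d$.

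Holding the variance at a small value $P_p$ costs about $\sigma_p^2/(8P_p)$, as in the Ornstein–Uhlenbeck example of Bartosh and Naesseth (2026). Balancing the two costs suggests (7) and (8). Most of the proof consists in showing that no moving mean, correlated covariance or other gauge does better.

## 4 Lifted Gaussian Flow Dynamics

To remove the logarithm, the small scales must respond to the strain of the large ones. We keep Gaussian marginals in a larger space and put this response into a nonlinear readout. The nonlinear part of the readout uses only differentiable processes, so it leaves the diffusion coefficient unchanged.

**Lifted State.** Fix $2n_0\le n\le K$. The lifted state consists of a field $U$ and low-pass filtered copies $U^i$, $0\le i\le\log_2K$, all moved by the same gauge:

$$dU=\big(-AU+\beta V(Z,U)\big)dt+g\,dW,\qquad \dot U^i=4^iA(U-U^i)+\beta V(Z,U^i).\tag{12}$$

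It starts from $\mathcal N(0,\Gamma\otimes C)$, where $\Gamma$ is the stationary covariance of the scalar system $du=-u\,dt+\sqrt2\,dw$, $\dot u^i=4^i(u-u^i)$. The *coarse model* $Z^c$ solves the prior SDE at resolution $n$, starting from $\Pi_nU_0$ and driven by $\Pi_nW$. The *coarse block* consists of $Z^c$ and the modes $|k|\le n$ of (12). The other modes of (12) form the *fine block*.

**Readout.** Let $\mathcal S$ be the set of triads in $\mathcal T_0$ with $\max(|k|,|l|)>n$, and let $i(l)=\lfloor\log_2|l|\rfloor$. We set $R=Z^c-\Pi_nU$ and

$$Z=U+R+Y,\qquad Y_k=\beta\sum_{(p,l)\in\mathcal S,\ p+l=k}c(p,l)\,\frac{1-e^{-a_lt}}{a_l}\,\big(U^{i(l)}+R+Y\big)_p\,U^0_l.\tag{13}$$

Since $|p|<|k|/4$, this defines $Y$ explicitly in order of increasing wavenumber. Given the two blocks at time $t$, evaluating $Z_t$ and its drift takes $O(d^2\log d)$ operations. No score, determinant or inverse is needed.

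**Posterior Process.** The correction $Y$ vanishes on the observed modes, so the likelihood depends only on $Z^c$. The *lifted posterior* is the process above reweighted by this likelihood.

**Theorem 4 (Resolution-Independent Inference).** *Let $|\beta|\le\beta_0$ and $2n_0\le n\le K$.*

*(i) Under the lifted posterior, $Z^c$ follows the true posterior at resolution $n$. At each time, the fine block is independent of the path of the coarse block and has law $\mathcal N(0,\Gamma\otimes C)$, restricted to $|k|>n$.*

*(ii) The slack at resolution $K$, and hence the gap, is $O(\beta^2/n)$, with a constant independent of $n$ and $K$.*

*(iii) Take $n=2n_0$ and replace the coarse model by the linear one, $Z^c=\Pi_nU$. Then the whole lifted state has Gaussian posterior marginals given in closed form, and the slack is $O(\beta^2)$ uniformly in $K$ (proof in Appendix B).*

Part (iii) is entirely simulation-free. Part (ii) gives an arbitrarily small gap at any fixed advection strength, provided one solves a coarse inference problem whose size depends on the accuracy but not on $K$. Its objective is within $O(1/n)$ of the exact negative log-likelihood, uniformly in $\beta$ and $K$. The diverging penalty behind Corollary 2 is therefore absent.

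*Table 1: Gap to the true posterior with $d$ modes. The first two rows are optima over the whole family.*

| Posterior process | Fixed $\beta\ne0$ | All $\lvert\beta\rvert\le\beta_0$ | Simulation-free |
|---|---|---|---|
| Gaussian process, any affine gauge | $\Theta(\sqrt d)$ | $O(\beta^2d)$ | yes |
| Gaussian marginals, any gauge | $\Theta(\sqrt{\log d})$ | $O(\beta^2\log d)$ | yes |
| Lifted, linear coarse model | $O(1)$ | $O(\beta^2)$ | yes |
| Lifted, exact coarse posterior | $O(1/n)$ | $O(\beta^2/n)$ | above wavenumber $n$ |

## 5 Related Work

**Gauges in Simulation-Free Inference.** Smith et al. (2026) characterize the best gauge at fixed marginals by a Helmholtz decomposition and expand it in Hermite polynomials. They show that a fixed gauge can have an unbounded gap on linear systems. Bartosh and Naesseth (2026) parameterize affine and state-dependent gauges by skew-symmetric generators. We use the same Hermite levels, but our lower bounds optimize over the marginals as well. Hua et al. (2025) give simulation-free dynamics with explicit non-Gaussian densities, to which Theorem 1 does not apply.

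**Gaussian Approximation of Path Laws.** Pinski et al. (2015) study best Gaussian approximations of infinite-dimensional targets that are equivalent to a Gaussian measure. Theorem 1 concerns a target whose divergence from every Gaussian process becomes infinite under refinement. Sanz-Alonso and Stuart (2017) prove accuracy of Gaussian approximations for small noise in a fixed dimension. Rescaling the state by $\beta$ turns weak advection into small noise, and Theorem 1 determines how small it must be as the dimension grows.

**Small Scales of Stochastic Fluids.** Mattingly and Suidan (2005) for hyperviscous fluids, and Coe et al. (2025) for the Navier–Stokes equations, show that one-time laws are equivalent to a Gaussian measure. Theorem 1 shows that this does not yield a process with Gaussian marginals at bounded relative entropy from the path law. Our correction $Y$ plays the role of their time-shifted Girsanov argument, in a form that can be evaluated at a single time. Its structure follows the paracontrolled ansatz of Gubinelli et al. (2015). The lower bounds adapt the relative entropy method (Yau, 1991) and the duality with gradient fields of Dawson and Gärtner (1987).

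## 6 Conclusion

For the stochastic Navier–Stokes equations, a state-dependent gauge lowers the optimal gap from order $\sqrt d$ to order $\sqrt{\log d}$, and no gauge does better. A nonlinear readout of lifted Gaussian flow dynamics removes the dependence on $d$. Our results assume two space dimensions, additive power-law forcing, the initial law $\mathcal N(0,C)$ and observations of finitely many modes. They concern variational families and explicit members of them. We do not study how quickly training finds these members, and a vanishing gap at fixed $\beta$ still relies on the coarse posterior.

## A Proofs for Section 3

We first prove Proposition 3 and the upper bounds. We then bound the quadratic part of the residual from below in each family, and combine this with the cost of shrinking the variance.

### A.1 Proof of Proposition 3

*Proof.* The gauge vanishes on the modes $|k|\le n$, so these form a stationary Ornstein–Uhlenbeck process. Condition on its path $y_t$, which is independent of the initial value and noise of the other modes. Those modes then solve a linear SDE with stationary law $\mathcal N(0,C)$, perturbed by the field $z\mapsto\beta V(y_t+z,z)$.

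The operator $C^{-1/2}V(y,\cdot)C^{1/2}$ has entries $b(p,l)y_p$ on $\mathcal T_n$. It is skew-symmetric, because $b(-p,k)=-b(p,l)$ and $\mathcal T_n$ is invariant under $(p,l)\mapsto(-p,k)$. The field therefore conserves $\langle z,C^{-1}z\rangle$. Its divergence is zero, because its $k$th component does not involve $z_k$. Hence it is $\mathcal N(0,C)$-divergence-free, and the conditional marginals are unchanged. ∎

### A.2 Upper Bounds

The following lemma turns an approximation of the prior into an approximation of the posterior.

**Lemma 5 (Conditioning).** *Under a law $\hat{\mathbb P}$, let $Z$ satisfy (2) with residual $r^0$ and $Z_0\sim\mathcal N(0,C)$. Suppose that its observed modes are those of a process $Z^c$ that solves the prior SDE at a resolution $n\ge n_0$, with advection strength $\beta$ or $0$, starting from $\Pi_nZ_0$ and driven by $\Pi_nW$. Then $\hat{\mathbb Q}\propto\ell\,\hat{\mathbb P}$ has slack $O\big(\hat{\mathbb E}\int_0^T|r^0|^2dt\big)$.*

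*Proof.* Assume the last expectation is finite. We have $\hat p=\hat{\mathbb E}\ell\gtrsim1$ by Section 2.2. Under $\hat{\mathbb Q}$, the Brownian motion acquires the Doob drift $\vartheta$ of the coarse posterior, so the residual becomes $r^0-\vartheta$. The coarse ELBO is tight: (3) with residual $-\vartheta$ equals $-\log\hat p$. Expanding the square shows that

$$\text{slack}=\log\frac{p(X)}{\hat p}-\mathbb E_{\hat{\mathbb Q}}\log\mathcal E,\qquad \mathcal E=\exp\left(\int_0^T\langle r^0,dW\rangle-\frac12\int_0^T|r^0|^2dt\right).$$

Apply Girsanov's theorem up to the time at which $\int|r^0|^2$ reaches a given level, and let that level tend to infinity. Uniqueness for the prior SDE gives $\hat{\mathbb E}[\mathcal E\varphi(Z)]\le\mathbb E_{\mathbb P}\varphi$ for all $\varphi\ge0$. Taking $\varphi=1-\ell$ yields $p(X)\le\hat{\mathbb E}[\mathcal E\ell]+1-\hat{\mathbb E}\mathcal E$. Since $\log x\le x-1$ and $\ell\le1$,

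$$\text{slack}\le\mathbb E_{\hat{\mathbb Q}}[\mathcal E-1-\log\mathcal E]+\frac{1-\hat{\mathbb E}\mathcal E}{\hat p}\le\frac{-\hat{\mathbb E}\log\mathcal E}{\hat p}=\frac1{2\hat p}\,\hat{\mathbb E}\int_0^T|r^0|^2dt.\qquad∎$$

**Cost of the Transport Gauge.** The residual of (11) is $g^{-1}(\lambda Z+\beta D(Z,Z))$, and its two terms are orthogonal by parity. For any real coefficients $c'$, Isserlis' formula gives

$$\mathbb E\Big|\sum_{p+l=k}c'(p,l)Z_pZ_l\Big|^2=\sum_{p+l=k}c'(p,l)\big(c'(p,l)+c'(l,p)\big)P_pP_l.$$

Outside $\mathcal T_0$ we have $|k|\le5|p|$. By (4) and $P\le C$, these triads contribute to $g^{-1}D$ a term with squared $L^2$ norm $O(\sum_{p,l}|p|^{-4}|l|^{-2s})=O(1)$. At most one of $(p,l)$ and $(l,p)$ lies in $\mathcal T_0$. Hence

$$\mathbb E|r|^2\le\sum_p\frac{\lambda_p^2P_p}{\sigma_p^2}+\beta^2\bigg(\Big(\sum_p\hat M_pP_p\Big)^{1/2}+O(1)\bigg)^2,\qquad \hat M_p=\sum_{l:(p,l)\in\mathcal T_0}\frac{c(p,l)^2C_l}{\sigma_k^2}.\tag{14}$$

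On $\mathcal T_0$ we have $C_l/\sigma_k^2=(1+O(|p|/|l|))/(2\nu|l|^2)$. There are two cases.

- If $n=K$, then $V=0$ and $c^2=|l|^2\sin^2\theta/|p|^2$. With $M_p$ as defined for $\mathcal Q_2$, we get $\hat M_p\lesssim M_p$, and $\hat M_p/M_p\to1$ for fixed $p$.
- For general $n$, the triads in $\mathcal T_0\setminus\mathcal T_n$ contribute $O(n^2)$ to $\hat M_p$. For those in $\mathcal T_n$, use (10) and $\int_0^{2\pi}\sin^2\theta\cos^2\theta\,d\theta=\pi/4$. With $M_p$ as defined for $\mathcal Q_1$, they contribute $O(M_p)$, and at most $(1+o(1))M_p$ for fixed $p$.

**Proof of Theorem 1(iii).** Take $\lambda=0$, with $n=K$ for $j=2$ and $n=n_0$ for $j=1$. By Proposition 3, conditioning (11) on the observations gives a law in $\mathcal Q_j$. By (14), $\mathbb E|r|^2\lesssim G^2$ before conditioning, and Lemma 5 applies. ∎

**Upper Bound in Theorem 1(i).** Take $n=K$ for $j=2$ and $n=G^{1/3}$ for $j=1$. Set $\lambda_p=|\beta|\sigma_p\sqrt{M_p}$ for $|p|\le n$. For these modes $P_p\le\sigma_p^2/(2\lambda_p)$, so both $\lambda_p^2P_p/\sigma_p^2$ and $\beta^2M_pP_p$ are at most $\lambda_p/2$. For $j=1$, the modes $|p|>n$ contribute $O(G^2n^{-2s})=o(G)$, and also $n^2=o(G)$.

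Dominated convergence in (14) gives $\mathbb E|r|^2\le\sum_p\lambda_p+o(G)$. The initial divergence is at most $\frac12\sum_p\log(1+\lambda_p/a_p)=O(\sqrt G)$. Finally, $-\mathbb E\log\ell=O(1)$ because $P\le C$, and $\log p(X)\le0$. This proves the upper bound for both $\mathbb P$ and $\mathbb Q^\dagger$. ∎

### A.3 Hermite Levels of the Residual

From now on, $G\to\infty$ and $\mathbb Q\in\mathcal Q_j$ is any sequence with $D_{\rm KL}(\mathbb Q\|\mathbb P)\lesssim G$. Its marginals $q_t=\mathcal N(m,P)$ are non-degenerate by absolute continuity. They are continuous in $t$, so their moments are bounded on $[0,T]$. With $f=h-gr$, Itô's formula gives, for almost every $t$ and every polynomial $\psi$,

$$\frac{d}{dt}\mathbb E\psi(Z_t)=\mathbb E\Big[\langle\nabla\psi,f\rangle+\tfrac12\operatorname{tr}(g^2\nabla^2\psi)\Big].\tag{15}$$

In particular $m$ and $P$ are absolutely continuous. For $\psi=|z|^2$, the right-hand side is at most a constant times $1+\mathbb E|r|^2$. The entropy inequality and $\operatorname{tr}C\lesssim1$ give $\mathbb E|Z_0|^2\lesssim G$. Therefore

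$$\sup_t\,(|m|^2+\operatorname{tr}P)\lesssim G.\tag{16}$$

Write $\xi=Z_t-m$ and $\eta=C^{-1/2}\xi$. Let $\tilde P$ be the covariance of $\eta$, let $\Lambda=\tilde P^{-1}$, and put $B'(y)=B(y,\cdot)+B(\cdot,y)$. *Level $i$* consists of the polynomials of degree at most $i$ that are $q_t$-orthogonal to all polynomials of lower degree. Let $J_i(t)$ be the squared norm of the componentwise projection of $r_t$ onto level $i$. Then

$$\frac12\int_0^T(J_1+J_2)\,dt\le D_{\rm KL}(\mathbb Q\|\mathbb P)\lesssim G.\tag{17}$$

**Test Fields.** Let $\varphi$ be a field of level two. If $j=1$, assume in addition that $\varphi=g\nabla\psi$ with $\psi$ of level three. For almost every $t$,

$$\mathbb E\langle\varphi,r\rangle=\beta\,\mathbb E\langle\varphi,g^{-1}B(\xi,\xi)\rangle.\tag{18}$$

Since $h(Z)-\beta B(\xi,\xi)$ is affine, it suffices to check that $\mathbb E\langle g^{-1}\varphi,f\rangle=0$. For $j=2$, at Lebesgue points of $t\mapsto f_t\in L^2$, the function $\mathbb E[f_t\mid Z_t]$ is the limit of the affine functions $\mathbb E[Z_{t+\delta}-Z_t\mid Z_t]/\delta$. It is therefore affine. For $j=1$, apply (15) to $\psi$. The left-hand side vanishes because $\partial_t\log q_t$ is quadratic, and the trace term has mean zero because it is of level one.

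We evaluate (18) by Isserlis' formula. For bilinear maps $\mathsf a,\mathsf b$ and an independent copy $\xi'$,

$$\mathbb E\langle\mathsf a(\xi,\xi)-\mathbb E\mathsf a(\xi,\xi),\mathsf b(\xi,\xi)\rangle=\mathbb E\langle\mathsf a(\xi,\xi'),\mathsf b(\xi,\xi')+\mathsf b(\xi',\xi)\rangle.\tag{19}$$

**Lemma 6 (Level Two).** *For each $\varepsilon>0$ there are functions $u=u_K\ge0$ with $\int_0^Tu\,dt\to0$ such that, for large $K$, almost every $t$ and every set $F=-F\subset\{0<|p|\le\sqrt G\}$,*

$$\beta^2\sum_{p\in F}M_pP_p\le(1+\varepsilon+|F|u)\,J_2+u.\tag{20}$$

Below, $\xi_F$ is the projection of $\xi$ onto the modes in $F$, $\|\cdot\|$ is the operator norm, and $\|\cdot\|_{\rm HS}$ is the Hilbert–Schmidt norm.

### A.4 Proof of Lemma 6 for $\mathcal Q_2$

*Proof.* Fix a small $\delta>0$, on which constants may depend. Let $\Pi_S$ project onto $S=\{\delta K<|l|\le(1-\delta)K\}$, and let $\Lambda_S$ be the corresponding block of $\Lambda$. Define $\Psi(y)=g^{-1}B'(y)C^{1/2}\Pi_S$. Its entries for $l\in S$ are

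$$\Psi(y)_{kl}=\big(b(p,l)+b(l,p)\big)\frac{\sqrt{C_l}}{\sigma_k}\,y_p,\qquad p=k-l.\tag{21}$$

They are $O(|y_p|)$, so $\|\Psi(y)\|_{\rm HS}^2\lesssim d|y|^2$.

*Step 1: the small scales keep their variance.* We show that

$$u_0=d^{-1}\operatorname{tr}(\Lambda_S-I)_+\quad\text{satisfies}\quad\int_0^Tu_0\,dt\to0.\tag{22}$$

Write the level-one part of $r$ as $E_1\eta$, so that $J_1=\operatorname{tr}(E_1\tilde PE_1^\top)$. Put $E=\beta g^{-1}B'(m)C^{1/2}-E_1$ and $\mathcal A=-A+(2A)^{1/2}E$. By (15), the derivative of $\tilde P$ is $\mathcal A\tilde P+\tilde P\mathcal A^\top+2A$. Hence

$$\dot\Lambda=-\Lambda\mathcal A-\mathcal A^\top\Lambda-2\Lambda A\Lambda.$$

Fix $0<\kappa<1$ and $x_0=1/(1-\kappa)$. Define $\chi$ by $\chi(0)=0$ and $\chi'(x)=(x-x_0)_+/x^2$. Let $\Phi=\operatorname{tr}\chi(\Lambda_S)$, and let $\Upsilon=\chi'(\Lambda_S)$, extended by zero. Then $\Upsilon\le\Pi_S$. Also $\Upsilon\le\Lambda_S^{-1}\le\tilde P$, since $\Lambda_S^{-1}$ extended by zero is the conditional covariance of $\eta$ given its modes outside $S$. By (16),

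$$\|E\Upsilon^{1/2}\|_{\rm HS}^2\le2\beta^2\|\Psi(m)\|_{\rm HS}^2+2J_1\lesssim dG+J_1.$$

Young's inequality and $\operatorname{tr}(\Upsilon\Lambda A\Lambda)\ge\operatorname{tr}(\Upsilon\Lambda_SA\Lambda_S)$ give

$$\begin{aligned}\dot\Phi=\operatorname{tr}(\Upsilon\dot\Lambda)&\le2\operatorname{tr}(\Upsilon\Lambda A)-2(1-\kappa)\operatorname{tr}(\Upsilon\Lambda A\Lambda)+\kappa^{-1}\|E\Upsilon^{1/2}\|_{\rm HS}^2\\&\le-2(1-\kappa)\operatorname{tr}\big(A(\Lambda_S-x_0)_+^2\Lambda_S^{-1}\big)+\kappa^{-1}\|E\Upsilon^{1/2}\|_{\rm HS}^2.\end{aligned}$$

We have $0\le\chi(x)\le\log_+x\le1+(x^{-1}-1+\log x)$. Eigenvalue interlacing and the formula for the Gaussian divergence give $\Phi(0)\le d+2D_{\rm KL}(\mathbb Q_0\|\mathbb P_0)\lesssim d$. Since $A\gtrsim K^2$ on $S$ and $G\lesssim K$, integration yields

$$\int_0^T\operatorname{tr}\big((\Lambda_S-x_0)_+^2\Lambda_S^{-1}\big)\,dt=O_\kappa(dG/K^2)=o(d).$$

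Finally, $(x-1)_+\le x_0-1+\kappa+O_\kappa((x-x_0)_+^2/x)$. Letting $K\to\infty$ and then $\kappa\to0$ proves (22).

*Step 2: the test field.* Let $\zeta=\Pi_S\Lambda\eta$, which has covariance $\Lambda_S$ and satisfies $\mathbb E[\eta\zeta^\top]=\Pi_S$. For large $K$ the sets $F$ and $S$ are disjoint, so $\zeta$ is independent of $\xi_F$. Thus $\varphi=\Psi(\xi_F)\zeta$ is of level two. By (18) and (19),

$$\mathbb E\langle\varphi,r\rangle=\beta\,\mathbb E\operatorname{tr}\big(\Psi(\xi_F)^\top\Psi(\xi)\big)=\beta v,\qquad v=\mathbb E\|\Psi(\xi_F)\|_{\rm HS}^2,$$

because each entry (21) involves only one mode. For $p\in F$ and $l\in S$ we have $|p|/|l|\to0$ uniformly. The squared modulus of the entry is then $(1+o(1))|y_p|^2\sin^2\theta/(2\nu|p|^2)$. Symmetry under quarter turns gives $\sum_{l\in S}\sin^2\theta=|S|/2$, so

$$v=(1-2\delta+o(1))\sum_{p\in F}M_pP_p.$$

The operator $\Psi(\xi_F)$ is a sum of weighted shifts, so $\|\Psi(\xi_F)\|\lesssim\sum_{p\in F}|\xi_p|/|p|$. Hence $\mathsf M=\mathbb E[\Psi(\xi_F)^\top\Psi(\xi_F)]$ has trace $v$ and norm $O(|F|v/d)$. It follows that

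$$\mathbb E|\varphi|^2=\operatorname{tr}(\Lambda_S\mathsf M)\le v\,(1+O(|F|u_0)).$$

The Cauchy–Schwarz inequality gives $\beta^2v\le(1+O(|F|u_0))J_2$. For $\delta$ small enough this is (20), with $u$ a constant multiple of $u_0$. ∎

### A.5 Proof of Lemma 6 for $\mathcal Q_1$

Only gradient test fields are now available, and they require finer control of the covariance. Here $G\lesssim\sqrt{\log K}$. We write $L$ for a quantity bounded by a power of $\log K$, which may change from line to line.

*Proof. Step 1: a Fisher information bound.* Let $\gamma=\mathcal N(0,C)$, $\mathcal H=D_{\rm KL}(q_t\|\gamma)$ and $\mathcal I=\mathbb E|g\nabla\log(q_t/\gamma)|^2$. Direct computation gives

$$\mathcal I=\sum_k2a_k\mathcal I_k,\qquad \mathcal I_k=\frac{\mathbb E|Z_k|^2}{C_k}-2+\Lambda_{kk}\ge0.\tag{23}$$

Take $n=0$ in (9). The field $V(z,z)$ is $\gamma$-divergence-free, so $\mathbb E\langle\nabla\log(q_t/\gamma),V(Z,Z)\rangle=0$. Applying (15) to the quadratic polynomial $\log(q_t/\gamma)$ and using $\mathbb E\,\partial_t\log q_t=0$, we get

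$$\dot{\mathcal H}=-\tfrac12\mathcal I+\mathbb E\big\langle g\nabla\log(q_t/\gamma),\,\beta g^{-1}D(Z,Z)-r\big\rangle\le-\tfrac14\mathcal I+2\beta^2\mathbb E|g^{-1}D(Z,Z)|^2+2\mathbb E|r|^2.$$

For $n=0$, the coefficients $c$ are bounded by (4) and (10). Young's convolution inequality and $|k|^s\lesssim|p|^s+|l|^s$ give $|g^{-1}D(z,z)|\lesssim\|z\|_{3/2}\|z\|_s$. For $0\le a\le s$, split the modes at $k_*=(1+\mathcal I)^{1/(2s+4)}$. Using (16) below $k_*$ and (23) above it,

$$\mathbb E\|Z\|_a^2\lesssim k_*^{2a}G+\log K+k_*^{2a-2s-4}\mathcal I\le L(1+\mathcal I)^{a/(s+2)}.$$

Gaussian vectors satisfy $\mathbb E\|Z\|_a^4\le3(\mathbb E\|Z\|_a^2)^2$. Therefore

$$\mathbb E|g^{-1}D(Z,Z)|^2\le L(1+\mathcal I)^{(s+3/2)/(s+2)}.$$

The exponent is less than one, so $\dot{\mathcal H}\le-\mathcal I/8+L+2\mathbb E|r|^2$. Since $\mathcal H\ge0$ and $\mathcal H(0)\lesssim G$, we obtain $\int_0^T\mathcal I\,dt\le L$.

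*Step 2: good times.* Set $\rho=\exp\sqrt{\log K}$, and call $t$ good if $\mathcal I(t)\le\rho^{1/10}$. The other times have measure at most $L\rho^{-1/10}$. By (16), the left-hand side of (20) is at most $L$, so these times can be absorbed into $u$.

Fix a good time and put $\Delta=\tilde P-I$. By (23), $2\operatorname{tr}(A(\tilde P-2I+\Lambda))\le\mathcal I$. Since $\Delta^2=\tilde P(\tilde P-2I+\Lambda)$,

$$\|\tilde P\|+\|A^{1/2}\Delta\|_{\rm HS}\lesssim\rho^{1/10}.\tag{24}$$

We call a term *negligible* if it is $O(\rho^{-1/2})$, uniformly in $F$ and in good times.

*Step 3: the test field.* The symmetric part of $C^{-1/2}B(y,\cdot)C^{1/2}$ has entries $\tilde c(p,l)y_p$, where

$$\tilde c(p,l)=b(p,l)\sinh\big(\alpha\log(|k|/|l|)\big).$$

On $\mathcal T_0$, this equals $\alpha\sin\theta\cos\theta+O(|p|/|l|)$. For $y$ supported on $F$, let $\Theta(y)$ be the real symmetric operator with entries $\tilde c(p,l)y_p/(a_k+a_l)$ on $\mathcal T_\rho$ and zero elsewhere. These entries are $O(|y_p|/|k|^2)$, so

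$$\|\Theta(y)\|_{\rm HS}+\|A^{1/2}\Theta(y)\|\le L|y|/\rho,\qquad\|A\Theta(y)\|\le L|y|.\tag{25}$$

Comparing the sum over $l$ with an integral, and using $\log\rho=o(\log K)$, gives

$$v:=\sum_{p\in F}P_p\sum_{l:(p,l)\in\mathcal T_\rho}\frac{\tilde c(p,l)^2}{a_k+a_l}=(1+o(1))\sum_{p\in F}M_pP_p.\tag{26}$$

Write $\Theta=\Theta(\xi_F)$, and let $\psi$ be the level-three part of $\frac12\langle\eta,\Theta\eta\rangle$. For a real orthonormal basis $(e_a)$ of the modes in $F$, we have $g\nabla\psi=\varphi_1+\varphi_2$, where $\varphi_1$ and $\varphi_2$ are the centered versions of

$$(2A)^{1/2}\Theta\eta\qquad\text{and}\qquad\tfrac12\,g\sum_a\langle\eta,\Theta(e_a)\eta\rangle e_a.$$

They are supported on disjoint sets of modes. By (24) and (25), the $L^2$ norm of $\varphi_2$ is at most $L\rho^{-9/10}$. Since $|B(\xi,\xi)_p|\le|p||\xi|^2$, its pairing with $g^{-1}B(\xi,\xi)$ is negligible by (16).

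*Step 4: the pairing.* Let $\tilde B=C^{-1/2}B'(\xi)C^{1/2}$. By (19),

$$\mathbb E\langle\varphi_1,g^{-1}B(\xi,\xi)\rangle=\mathbb E\operatorname{tr}(\Theta\tilde B)+\mathbb E\operatorname{tr}(\Theta\tilde B\Delta).$$

In the first trace, $B(\xi,\cdot)$ contributes exactly $v$, because $\Theta$ is symmetric. The contribution of $B(\cdot,\xi)$ is negligible, because $|b(l,p)|\le|p|/|l|$ and $\sum_{|l|>\rho}|l|^{-3}\lesssim1/\rho$.

For the second trace, $\max(|p|,|l|)\ge|k|/2$ implies $|\tilde B_{kl}|\lesssim|k|\min(|p|,|l|)^{-\alpha}|\eta_p|$. Row $k$ of $\tilde B$ thus has mean squared norm $O(|k|^2\|\tilde P\|)$. The operator $A^{-1/2}\Theta$ is a sum over $p\in F$ of shifts with weights $O(|\xi_p||k|^{-3})$, supported on $|k|>\rho$. By Cauchy–Schwarz,

$$\mathbb E\|A^{-1/2}\Theta\tilde B\|_{\rm HS}\le L\Big(\|\tilde P\|\sum_{|k|>\rho}|k|^{-4}\Big)^{1/2}.$$

Multiplying by $\|A^{1/2}\Delta\|_{\rm HS}$ shows that the second trace is negligible.

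*Step 5: the norm.* With $v_a=\mathbb E[\langle\xi,e_a\rangle\eta]$, which satisfies $|v_a|\lesssim\|\tilde P\|$, (19) gives

$$\mathbb E|\varphi_1|^2=2\,\mathbb E\operatorname{tr}(\Theta A\Theta)+2\,\mathbb E\operatorname{tr}(\Theta A\Theta\Delta)+2\sum_{a,b}\langle\Theta(e_a)v_b,A\Theta(e_b)v_a\rangle.$$

The first term is $\mathbb E\sum_{k,l}(a_k+a_l)|\Theta_{kl}|^2=v$. The others are negligible by (24) and (25). Applying (18) to $\varphi=g\nabla\psi$ yields

$$J_2\ge2\beta\,\mathbb E\langle\varphi,r\rangle-\beta^2\,\mathbb E|\varphi|^2=\beta^2v-O(\rho^{-1/2}).$$

Together with (26), this proves (20). ∎

### A.6 Proof of Theorem 1(i)–(ii) and Corollary 2

*Proof of Theorem 1.* The gap is at least $D_{\rm KL}(\mathbb Q\|\mathbb P)+\log p(X)$, and $\log p(X)=O(1)$. It therefore suffices to consider sequences as in Appendix A.3. Put $y_p=\sqrt{P_p}$ and $\bar y_p=T^{-1}\int_0^Ty_p\,dt$. Fix a finite symmetric set $F$, on which constants may depend.

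*Step 1: level two.* Take square roots in (20) and integrate. Apply Minkowski's inequality on the left and Cauchy–Schwarz on the right. Since $\int J_2\lesssim G$ and $\varepsilon$ is arbitrary,

$$\int_0^TJ_2\,dt\ge T\beta^2\sum_{p\in F}M_p\bar y_p^2-o(G).\tag{27}$$

*Step 2: all fluctuations are small.* Let $\omega^2=\mathbb E\|\xi\|_{-2}^2$. In both families $\beta^2M_p\gtrsim G^2/|p|^2$. Apply (20) to $\{p,-p\}$ for each $|p|\le\sqrt G$, and use (16) for the other modes. This gives

$$\omega^2\lesssim\frac{\log G}{G^2}\big((1+u)J_2+u\big)+\frac1G.$$

By Cauchy–Schwarz, $\int_0^T\omega\,dt\lesssim\sqrt{\log G/G}\to0$.

*Step 3: level one.* Decompose $J_1=\sum_pJ_{1,p}$ by mode. By (15),

$$\dot P_p=\sigma_p^2-2a_pP_p+2\operatorname{Re}\mathbb E\big[\bar\xi_p\,(\beta B'(m)\xi-gr)_p\big].$$

For fixed $p=k+l$, we have $b(k,l)+b(l,k)=(l\times k)(|k|^{-2}-|l|^{-2})=O(|l|^{-2})$. Hence $|(B'(m)\xi)_p|\lesssim|m|\,\|\xi\|_{-2}$. Since $y_p\lesssim\omega$ and $|m|\lesssim\sqrt G$,

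$$\dot y_p\ge\frac{\sigma_p^2}{2y_p}-\sigma_p\sqrt{J_{1,p}}-O(\sqrt G\,\omega).$$

For $0<\varepsilon<T$, Step 2 provides $T'\in[T-\varepsilon,T]$ with $y_p(T')=o(1)$. Integrating up to $T'$ and applying Cauchy–Schwarz twice gives

$$\frac{\sigma_p(T-\varepsilon)^2}{2T\bar y_p}\le\Big(T\int_0^TJ_{1,p}\,dt\Big)^{1/2}+o(\sqrt G).$$

As $\int J_{1,p}\lesssim G$ and $\varepsilon$ is arbitrary, $\int_0^TJ_{1,p}\,dt\ge T\sigma_p^2/(4\bar y_p^2)-o(G)$.

*Step 4: completing the square.* Combining this with (17) and (27),

$$D_{\rm KL}(\mathbb Q\|\mathbb P)\ge\frac T2\sum_{p\in F}\left[|\beta|\sigma_p\sqrt{M_p}+\Big(\frac{\sigma_p}{2\bar y_p}-|\beta|\sqrt{M_p}\,\bar y_p\Big)^2\right]-o(G).$$

The terms $|\beta|\sigma_p\sqrt{M_p}/G$ are summable and independent of $K$. Letting $F$ exhaust the lattice proves the lower bound in (7). For a sequence attaining (7), each square must be $o(G)$, which is (8).

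*Step 5: the true posterior.* Under $\mathbb P$, the modes $\pm p$ solve an Ornstein–Uhlenbeck equation with an added drift of size at most $\beta_0|p||Z|^2$. By Girsanov's theorem, their marginal has bounded divergence from a fixed non-degenerate Gaussian. By the entropy inequality, the mass of a disc tends to zero with its radius, uniformly in its center, $t$ and $K$. The same holds under $\mathbb Q^\dagger$, whose density is at most $1/p(X)\lesssim1$. The true posterior variance is therefore bounded below. ∎

*Proof of Corollary 2.* At $\beta=0$ the prior belongs to $\mathcal Q_j$. Using it as the posterior in every trial bounds the average negative ELBO in terms of the mean square of the data. For any $\beta$, each trial has $\mathcal L\ge\inf_{\mathbb Q\in\mathcal Q_j}D_{\rm KL}(\mathbb Q\|\mathbb P)$. By Theorem 1(i), this diverges along any sequence with $G\to\infty$. Hence $G$ stays bounded at $\hat\beta$. ∎

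## B Proofs for Section 4

We prove Theorem 4 by bounding the residual of the lifted process before conditioning and then applying Lemma 5. For a random variable $x$, write $x\preceq a$ if $(\mathbb E|x|^q)^{1/q}=O_q(a)$ for every finite $q$, uniformly in time, modes, filter indices, $n$ and $K$. By Hölder's inequality, such bounds can be multiplied.

*Proof. Step 1: the marginals.* The matrix $\Gamma$ is positive definite, because the identity and the scalar filters have linearly independent transfer functions. Stationarity gives $\mathbb E[uu^i]=\mathbb E[(u^i)^2]=4^i/(1+4^i)$, so $\mathbb E(u-u^i)^2=1/(1+4^i)$. Without the gauge, each mode of (12) is a rescaled copy of the scalar system, and $\mathcal N(0,\Gamma\otimes C)$ is stationary.

The coarse block is autonomous, and we condition on its path. The gauge applies one skew-symmetric operator to all the whitened fields. It therefore conserves their pairwise inner products, and with them the Gaussian density of the fine block.

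By induction in (13), $Z_p$ depends only on modes of the fine block with wavenumber at most $5|p|/4$. The $k$th component of the gauge involves $Z_p$ with $|p|<|k|/4$ and modes $l\ne k$, so it does not depend on mode $k$ of any field. The gauge thus has zero divergence and preserves the marginals.

On $\mathcal S$ we have $3|k|/4<|l|<5|k|/4$ and $|k|>n/2\ge n_0$. Hence $\ell$ is a function of $Z^c$, and reweighting by it leaves the conditional law of the fine block unchanged. This proves (i). Before reweighting, we also have

$$U_k,\ U_k^i\preceq|k|^{-\alpha},\qquad U_k-U_k^i\preceq2^{-i}|k|^{-\alpha}.\tag{28}$$

*Step 2: the coarse model.* If $y_k,z_k\preceq|k|^{-x}$ with $x>1$, then

$$\sum_{p+l=k}|b(p,l)y_pz_l|\preceq|k|\sum_{p+l=k}|p|^{-1-x}|l|^{-x}\lesssim|k|^{1-x},\tag{29}$$

by splitting the sum at $|l|=|k|/2$. For $x=1$ the same splitting gives the bound $|k|^{1/2}$.

Let $B_n$ denote advection at resolution $n$. Then $\dot R+AR=\beta B_n(Z^c,Z^c)$ and $R(0)=0$. Since $|Z^c|\preceq1$ and $|B_n(z,z)_k|\le|k||z|^2$, Duhamel's formula gives $R_k\preceq|k|^{-1}$. The case $x=1$ improves this to $|k|^{-3/2}$. Each further use of (29) gains one power, until the decay of $Z^c=\Pi_nU+R$ reaches that of $U$. After finitely many steps,

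$$Z_k^c\preceq|k|^{-\alpha},\qquad R_k\preceq|k|^{-\alpha-1},\qquad\dot R_k\preceq|k|^{1-\alpha}.\tag{30}$$

*Step 3: the correction.* On $\mathcal T_n$ we have $|c|\lesssim1$. On $\mathcal S\setminus\mathcal T_n$, the number $n$ lies between $|k|$ and $|l|$, so $|p|\ge\big||k|-n\big|$ and $|c|=|b|\lesssim n$. Consequently

$$\sum_{(p,l)\in\mathcal S,\ p+l=k}\frac{|c(p,l)|}{|p|^3}\lesssim w_k:=\mathbf 1_{|k|>n/2}\left(1+\frac{n}{1+\big||k|-n\big|}\right).\tag{31}$$

Summing over annuli of unit width gives

$$w_k\lesssim|k|,\qquad\sum_kw_k^2|k|^{-4}\lesssim1/n.\tag{32}$$

We will use the following observation twice. Suppose nonnegative random variables satisfy

$$x_k\lesssim y_k+\sum_{(p,l)\in\mathcal S,\ p+l=k}|U_l^0|\,x_p,\qquad y_k\preceq|k|^{-3}.\tag{33}$$

Then $x_k\preceq|k|^{-3}$. Indeed, with $\Xi=\|U^0\|_3$, the sum in (33) is $O(\Xi|k|^{-3}\sum_{|p|<|k|}x_p)$. The discrete Grönwall inequality gives $\sum_kx_k\lesssim e^{O(\Xi)}\sum_ky_k$. As $\alpha\ge5$, the Gaussian norm $\Xi$ has a bounded second moment, and hence bounded exponential moments of every order. Thus $\sum_kx_k\preceq1$, and substitution into (33) proves the claim.

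Since $|c|/a_l\lesssim1$, the variables $|Y_k|$ satisfy (33). Inserting $Y_p\preceq|p|^{-3}$ into (13) and using (31) gives

$$Y_k\preceq w_k|k|^{-\alpha-2}.\tag{34}$$

With $Z^i=U^i+R+Y$, it follows that $Z_k,Z_k^i\preceq|k|^{-\alpha}$. The coefficients of $V$ are $O(|b|)$, so (12), (28) and (29) give

$$V(Z,U^i)_k\preceq|k|^{1-\alpha},\qquad\dot U_k^i\preceq2^i|k|^{2-\alpha}.$$

Now differentiate (13). The terms without $\dot Y_p$ are $\preceq w_k|k|^{-\alpha}\lesssim|k|^{-3}$, so $|\dot Y_k|$ also satisfies (33). We conclude that $\dot Z_p^{i(l)}\preceq|l|\,|p|^{-3}$.

*Step 4: cancellation of the strain.* Put $\chi_l=1-e^{-a_lt}$ and $i=i(l)$. Differentiating (13) and substituting (12) for $\dot U^0$ gives

$$(\dot Y+AY)_k=\beta\sum_{(p,l)\in\mathcal S,\ p+l=k}c(p,l)\,(Z_pU_l+e_{p,l}),$$

where

$$e_{p,l}=(U_p^i-U_p)U_l+(1-\chi_l)Z_p^i(U_l^0-U_l)+\frac{\chi_l}{a_l}\Big((a_k-a_l)Z_p^iU_l^0+\dot Z_p^iU_l^0+\beta Z_p^iV(Z,U^0)_l\Big).$$

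Since $|a_k-a_l|\lesssim|p||l|$, (28) and Step 3 imply

$$e_{p,l}\preceq|p|^{-3}|k|^{-\alpha}\big(|k|^{-1}+e^{-\nu|k|^2t/2}\big).\tag{35}$$

*Step 5: the residual.* The processes $R$ and $Y$ are differentiable and start at zero. Thus $Z_0\sim\mathcal N(0,C)$, and $Z$ satisfies (2) with

$$g\,r^0=\beta\big(B(Z,Z)-V(Z,U)-B_n(Z^c,Z^c)\big)-(\dot Y+AY).$$

Apart from the common factor $\beta$, a triad contributes:

- $bZ_p(R_l+Y_l)-c\,e_{p,l}$ if it lies in $\mathcal S$;
- $b(Z_pY_l+Y_pZ_l^c)$ if $|p|,|l|,|k|\le n$;
- $bZ_pZ_l$ otherwise. Such a triad lies outside $\mathcal T_0$, so $|p|\ge\max(n,|k|)/5$.

We bound $\int_0^T\mathbb E|g^{-1}\cdot|^2dt$ for three groups of these terms, recalling that $\sigma_k^{-1}\propto|k|^{\alpha-1}$.

First consider $bZ_pR_l-c\,e_{p,l}$. If $R_l\ne0$, then $|l|\le n$ and $b=c$. By (30), (31) and (35), these terms sum in mode $k$ to a quantity $\preceq w_k|k|^{-\alpha}(|k|^{-1}+e^{-\nu|k|^2t/2})$. Their cost is $O(\sum_kw_k^2|k|^{-4})=O(1/n)$.

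Next, $bZ_pY_l\preceq|p|^{-\alpha-1}w_l|l|^{-\alpha-1}$ by (34). After multiplication by $|k|^s\lesssim|p|^s+|l|^s$, their sum is bounded by two convolutions. One pairs $|p|^{-2}\in\ell^2$ with $w_l|l|^{-\alpha-1}$, whose $\ell^1$ norm is $O(n^{-1/2})$ by (32) and Cauchy–Schwarz. The other pairs $|p|^{-\alpha-1}\in\ell^1$ with $w_l|l|^{-2}$, whose $\ell^2$ norm is $O(n^{-1/2})$. Young's inequality bounds the cost by $O(1/n)$.

All remaining nonzero terms have $|p|\gtrsim\max(n,|k|)$. Using $|b|\le|l|/|p|$ and summing over $l$, their contribution to mode $k$ is $\preceq\max(n,|k|)^{-\alpha-1}$. Their cost is $O(n^{-2})$.

Altogether, $\int_0^T\mathbb E|r^0|^2dt\lesssim\beta^2/n$, and Lemma 5 proves (ii).

*Step 6: the linear coarse model.* If $Z^c=\Pi_nU$, then $R=0$ and all the estimates above remain valid. The residual gains the term $\beta g^{-1}B_n(\Pi_nU,\Pi_nU)$, which costs $O(\beta^2)$ for $n=2n_0$. Lemma 5 bounds the slack by $O(\beta^2)$. The coarse block is now a stationary Gaussian process with linear-Gaussian observations, so Gaussian conditioning gives its posterior marginals and affine Doob drift in closed form. Step 1 gives the fine block, which proves (iii). ∎
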